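\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathsf{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rv}{\overline{\mathbf{r}}}

\begin{document}
\title{Critical Graphs in Index Coding: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tahmasbi, Shahrasbi and Gohari proved that a critical side information graph is a union of disjoint strongly connected subgraphs (USCS) in one-shot linear, asymptotic linear and asymptotic non-linear index coding, and that this can fail in one-shot non-linear index coding. We give a short, self-contained proof of both statements. For the first, we split a zero-error code into two zero-error codes that reuse its decoders. This takes one union bound in general, and one projection for linear codes. For the second, we replace their computer search by a parity argument on a graph with five vertices, which is the smallest possible number. The additivity of the capacity region and the groupcast extension follow from the same splitting.
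\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the index coding problem of Birk and Kol \cite{BK}, a sender holds $m$ messages and broadcasts a single public symbol to $m$ receivers. Each receiver wants one message and already knows some of the others. This knowledge is recorded in a directed graph, which is called \emph{critical} if none of its edges can be removed without loss.

The main structural theorem on critical graphs is due to Tahmasbi, Shahrasbi and Gohari \cite[Theorem 3]{TSG}. An edge on no directed cycle is useless for linear codes, and asymptotically useless for arbitrary codes. In these settings a critical graph is therefore a union of disjoint strongly connected subgraphs (USCS). For one-shot non-linear codes, however, such an edge can help. The proof in \cite{TSG} has three separate parts. The linear case is a computation with row echelon forms. The asymptotic non-linear case uses source coding, joint typicality, the covering lemma, and the equality of the zero-error and vanishing-error capacity regions. The counterexample is verified by computer.

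\subsection{Connections with Graph Coloring and Guessing Games}
The simplest earlier proof of the asymptotic non-linear case that we know is that of Arbabjolfaei and Kim \cite{AK}. Building on \cite{Alon}, they express the capacity region through fractional chromatic numbers of confusion graphs. This step rests on the limit theorem for chromatic numbers of disjunctive graph powers. They then identify the relevant confusion graphs as disjunctive and lexicographic products, and use the multiplicativity of the fractional chromatic number under both products. That paper does not treat the linear statements or the counterexample. The same authors later proved a more general decomposition theorem by typicality arguments \cite{AK2}.

Two special cases predate \cite{TSG}. For equal message alphabets, Gadouleau and Riis \cite{GR} showed that the guessing number of a graph is determined by its strongly connected components, and related it asymptotically to index coding. For scalar linear codes, the corresponding reduction of the minrank to strongly connected components is recorded in \cite{DSC}.

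\subsection{Our contribution}
We prove the whole theorem directly from the definition of a code. Suppose that the messages form two groups $x$ and $y$, and that the receivers of $x$ know nothing about $y$. Let $L(x)$ be the list of public symbols that can be sent when the first group equals $x$. Any symbol of $L(x)$ serves the receivers of $x$, so they need only an alphabet that meets every list. The receivers of $y$ can be served with the shortest list as their alphabet. If this list has $d$ of the $N$ symbols, then $N/d$ symbols, up to a logarithmic factor, suffice to meet every list. If the code is linear, the lists are cosets and exactly $N/d$ symbols suffice.

Thus one construction handles the three positive cases. It needs no entropy, no fractional coloring and no formula for the capacity region, and decoding errors never arise. For the negative case we give an example that is checked by hand in a few lines.

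Several ingredients are borrowed. Serving one group with a frozen value of $x$ and the other by a covering is the plan of the non-linear proof in \cite{TSG}. Our simplification is to carry it out with list sizes in place of entropies. Meeting large sets by random sampling is a standard set cover argument; see \cite{Lovasz} for bounds of this kind and \cite{Alon} for their use in index coding. In the language of colorings, inequality \eqref{eq:split} below is of the same type as the bounds of Linial and Vazirani \cite{LV} for graph products, and we do not claim it as a new coloring inequality. Our counterexample keeps the idea of \cite{TSG} of shifting the other messages according to the message of a fully informed receiver. What changes is the underlying graph, the alphabets and the proof of the lower bound.

We also recover the additivity theorem and the groupcast theorem of \cite{TSG}. Its other results, on the minimum number of edges and on families of critical graphs, are not treated here.

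Section \ref{sec:def} fixes the notation, Section \ref{sec:results} states the results, and Section \ref{sec:future} raises a quantitative question. The proofs are in Section \ref{sec:proofs}. Appendix \ref{app:five}, on which nothing else depends, shows that no counterexample has fewer vertices than ours.

\section{Definitions and Notations}\label{sec:def}
Let $\G=(\V,\mathcal{E})$ be a directed graph without loops on $\V=\{1,\dots,m\}$. Node $i$ wants a message $w_i$ from a finite nonempty alphabet $\W_i$, and it knows $w_j$ whenever $(i,j)\in\mathcal{E}$.

\begin{definition}{\bf Codes}\\
A code of \emph{size} $N$ for $\G$ consists of a public alphabet $\K$ with $|\K|=N$, an encoder $f:\prod_i\W_i\to\K$, and decoders $g_i$ such that
\[
g_i\big(f(w),(w_j)_{j:(i,j)\in\mathcal{E}}\big)=w_i\qquad\text{for all } w \text{ and } i.
\]
Its rate vector $\rv$ has entries $r_i=\log|\W_i|/\log N$, with the convention $\rv=0$ if $N=1$. The code is \emph{linear} if all its alphabets are vector spaces over $\mathbb{F}$ and all its maps are linear. The finite field $\mathbb{F}$ is arbitrary but fixed.
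\end{definition}

When the other messages are fixed, $f$ is injective in $w_i$. Hence $|\W_i|\le N$ and $0\le r_i\le 1$. We may \emph{repeat} a code $t$ times, which gives message alphabets $\W_i^t$ and size $N^t$. We may also \emph{pad} it by adding unused symbols to $\K$, or unused coordinates in the linear case.

\begin{definition}{\bf One-Shot and Asymptotic Problems, Critical Graphs}\\
The one-shot problem asks for the least size of a code with given message alphabets. The asymptotic problem asks for the capacity region, which is the closure of the set of rate vectors of all codes. Each problem has a linear version, which admits only linear codes, and a non-linear version, which admits all codes. A graph is \emph{critical} for a problem if deleting any one edge increases the least size or, respectively, shrinks the capacity region.
\end{definition}

\begin{definition}{\bf USCS Graphs and One-Way Cuts}\\
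A graph is \emph{USCS} if no edge joins two different strongly connected components, or equivalently if every edge lies on a directed cycle. A \emph{one-way cut} is a partition of $\V$ into nonempty sets $\V'$ and $\V''$ with no edge from $\V'$ to $\V''$. Given such a cut, $\G'$ and $\G''$ denote the subgraphs induced on $\V'$ and $\V''$, and
\[
\X=\prod_{i\in\V'}\W_i,\qquad \Y=\prod_{i\in\V''}\W_i .
\]
\end{definition}

\section{Main Results}\label{sec:results}
The positive results all come from the following statement about a single code.

\begin{theorem}{\bf Splitting a code}\label{thm:split}\\
Suppose that $\G$ has a one-way cut and a code of size $N$.

\textbf{a)} With the same message alphabets, $\G'$ and $\G''$ have codes of sizes $N'$ and $N''$ such that
\begin{equation}\label{eq:split}
N'N''\le N\,(1+\ln|\X|).
\end{equation}

\textbf{b)} If the given code is linear, the two codes can be chosen linear with $N'N''=N$.
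\end{theorem}

The next two theorems are Theorems 2 and 3 of \cite{TSG}, except that the example there has six vertices.

\begin{theorem}{\bf Additivity across a one-way cut}\label{thm:add}\\
Suppose that $\G$ has a one-way cut.

\textbf{a)} Deleting all edges from $\V''$ to $\V'$ preserves the least size of a linear code, for every choice of message spaces. It also preserves the linear and the non-linear capacity regions.

\textbf{b)} The capacity regions $\mathcal{C},\mathcal{C}',\mathcal{C}''$ of $\G,\G',\G''$, taken all linear or all non-linear, satisfy
\begin{equation}\label{eq:add}
\mathcal{C}=\big\{(\alpha\rv',(1-\alpha)\rv''):\ \alpha\in[0,1],\ \rv'\in\mathcal{C}',\ \rv''\in\mathcal{C}''\big\}.
\end{equation}
\end{theorem}

\begin{theorem}{\bf The USCS theorem}\label{thm:uscs}

\textbf{a)} In the one-shot linear, asymptotic linear and asymptotic non-linear problems, all edges that lie on no directed cycle can be deleted without loss. Hence a graph that is critical for any of these problems is USCS.

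\textbf{b)} For the one-shot non-linear problem with alphabet sizes $2,3,3,2,5$, some graph on five vertices is critical and not USCS.
\end{theorem}

\subsection{Extension to Groupcast}
In a groupcast problem, several receivers with different side information may want the same message. The \emph{underlying graph} has an edge $(i,j)$ if some receiver that wants $w_i$ knows $w_j$. The problem is critical if no message can be removed from the side information of any receiver without loss. The following is Theorem 7 of \cite{TSG}.

\begin{theorem}{\bf The USCS theorem for groupcast}\label{thm:group}\\
In the one-shot linear, asymptotic linear and asymptotic non-linear settings, a critical groupcast problem has a USCS underlying graph. In the one-shot non-linear setting this can fail.
\end{theorem}

\section{Future Work}\label{sec:future}
By Theorem \ref{thm:split}, deleting the edges across a one-way cut multiplies the least size of a non-linear code by at most $1+\ln|\X|$. In the example below the factor is at least $10/9$. It would be interesting to determine how large it can be as a function of $|\X|$.

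\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:split}}
Write the encoder as $f:\X\times\Y\to\K$, and put
\[
L(x)=\{f(x,y):y\in\Y\}.
\]
Both parts use the following two observations.
\begin{enumerate}
\item[(i)] \emph{Any map $h$ with $h(x)\in L(x)$ for all $x$ is an encoder for $\G'$.} Indeed, $h(x)=f(x,y)$ for some $y$. The nodes of $\V'$ have no side information about $y$, so their old decoders return the correct messages.
\item[(ii)] \emph{For any fixed $x_0$, the map $y\mapsto f(x_0,y)$ is an encoder for $\G''$ with public alphabet $L(x_0)$.} The nodes of $\V''$ run their old decoders, using the entries of $x_0$ in place of their side information about $x$.
\end{enumerate}

\subsubsection{Proof of part (a)}
Choose $x_0$ to minimize $d=|L(x_0)|$. By (ii) we may take $N''=d$. Draw $s=\lfloor (N/d)\ln|\X|\rfloor+1$ symbols from $\K$, uniformly and independently. The probability that some list $L(x)$ contains none of them is at most
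\[
|\X|\,(1-d/N)^s\le|\X|\,e^{-sd/N}<1.
\]
So some set of at most $s$ symbols meets every list. By (i) we may take $N'\le s$, and then
\[
N'N''\le sd\le N\ln|\X|+d\le N(1+\ln|\X|).
\]

\subsubsection{Proof of part (b)}
Now $U=L(0)$ is a subspace of $\K$, and $L(x)=f(x,0)+U$. Write $\K=U\oplus H$, and let $h(x)$ be the projection of $f(x,0)$ onto $H$ along $U$. Then $h$ is linear and $h(x)\in L(x)$. Observations (i) and (ii), with $x_0=0$, give codes with public alphabets $H$ and $U$. Their decoders are restrictions of the old ones to subspaces, so both codes are linear. Finally, $|H|\,|U|=N$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:add}}
\subsubsection{Proof of part (a)}
A code for $\G'\cup\G''$ is also a code for $\G$. Conversely, take a code for $\G$ of size $N$ and rate vector $\rv$. The case $N=1$ is trivial, so let $N\ge2$.

If the code is linear, split it and send both public symbols. This is a linear code for $\G'\cup\G''$ with the same message alphabets and the same size, which settles both linear problems.

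In general, repeat the code $t$ times, split the repeated code, and send both symbols. After padding, this is a code for $\G'\cup\G''$ with message alphabets $\W_i^t$ and size $M_t=\lfloor N^t(1+t\ln|\X|)\rfloor$. Its rate vector is $(t\log N/\log M_t)\,\rv$, which tends to $\rv$ as $t\to\infty$.

\subsubsection{Proof of part (b)}
This part is not needed for Theorem \ref{thm:uscs}. Let $\mathcal{D}$ be the right side of \eqref{eq:add}. It is compact, since $\mathcal{C}'$ and $\mathcal{C}''$ are. Repeating and padding show that a capacity region is closed under multiplication by scalars in $[0,1]$. Hence $\mathcal{D}$ contains $(a\rv',b\rv'')$ whenever $\rv'\in\mathcal{C}'$, $\rv''\in\mathcal{C}''$, $a,b\ge0$ and $a+b\le1$.

Each code built in part (a) combines codes for $\G'$ and $\G''$, of sizes $N',N''$ and rate vectors $\rv',\rv''$, into a code of some size $M\ge N'N''$. Its rate vector is
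\[
\left(\frac{\log N'}{\log M}\,\rv',\ \frac{\log N''}{\log M}\,\rv''\right)\in\mathcal{D}.
\]
These vectors are dense in $\mathcal{C}$, so $\mathcal{C}\subseteq\mathcal{D}$.

The other inclusion is time sharing. Take any codes for $\G'$ and $\G''$ with sizes $N',N''\ge2$ and rate vectors $\rv',\rv''$. Repeat them $\lfloor t\alpha/\log N'\rfloor$ and $\lfloor t(1-\alpha)/\log N''\rfloor$ times, respectively. The rate vector of the combined code tends to $(\alpha\rv',(1-\alpha)\rv'')$, and taking closures gives $\mathcal{D}\subseteq\mathcal{C}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:uscs}}
\subsubsection{Proof of part (a)}
Let $(u,v)$ be an edge on no directed cycle. Let $\V'$ consist of $v$ and all vertices reachable from $v$, and let $\V''=\V\setminus\V'$. No edge leaves $\V'$, and $u\in\V''$. By Theorem \ref{thm:add}(a), all edges across this cut can be deleted without loss. In particular $(u,v)$ alone can be deleted, so $\G$ is not critical. Repeating this step removes every edge that lies on no directed cycle.

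\subsubsection{Proof of part (b)}
Consider the graph in Fig.~\ref{fig:ex}. Nodes $1,2,3,4$ form a bidirectional path, and node $5$ knows all four of their messages. The messages on the path form a word
\[
x=x_1x_2x_3x_4\in\X=\mathbb{Z}_2\times\mathbb{Z}_3\times\mathbb{Z}_3\times\mathbb{Z}_2,
\]
and the message $y$ of node $5$ is one of the five words of
\[
\Y=\{0000,\ 0011,\ 1100,\ 1111,\ 1221\}\subset\X .
\]

\begin{figure}[ht]\centering
\begin{tikzpicture}[>=stealth', thick, v/.style={circle,draw,fill=blue!15}]
\node[v,label=below:{$\mathbb{Z}_2$}] (1) at (0,0) {1};
\node[v,label=below:{$\mathbb{Z}_3$}] (2) at (1.8,0) {2};
\node[v,label=below:{$\mathbb{Z}_3$}] (3) at (3.6,0) {3};
\node[v,label=below:{$\mathbb{Z}_2$}] (4) at (5.4,0) {4};
\node[v,label=above:{$\Y$}] (5) at (2.7,1.6) {5};
\draw[<->] (1)--(2); \draw[<->] (2)--(3); \draw[<->] (3)--(4);
\foreach \k in {1,2,3,4} \draw[->,dashed] (5)--(\k);
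\end{tikzpicture}
\caption{With the dashed edges, 36 public symbols suffice. Without them, at least 40 are needed.}\label{fig:ex}
\end{figure}

\emph{(I) Size 36 is achievable.}
In a word $y\in\Y$, each coordinate is determined by its neighbors on the path. Indeed, $y_1=0$ exactly when $y_2=0$, the five pairs $(y_1,y_3)$ are distinct, and $\Y$ is invariant under reversal. Broadcast $x+y\in\X$. A node $i\le4$ subtracts its side information to find $y_j$ for each neighbor $j$ on the path. It then knows $y_i$, and hence $x_i$. Node $5$ subtracts $x$ to find $y$.

\emph{(II) Without the edges leaving node 5, the size is at least 40.}
Suppose that at most $39$ symbols are used. The public symbol alone must now determine $y$, so some value of $y$ uses at most $7$ symbols. Fix this value. Since $36>7\cdot5$, there is a set $T$ of six words $x$ with the same public symbol. On $T$, the decoders express each coordinate as a function of its neighbors on the path.

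On $T$, therefore, $x_2$ determines $x_1$, and $(x_2,x_4)$ determines $x_3$. So $(x_2,x_4)$ determines the word, and takes each of its six possible values exactly once. Each value of $x_2$ thus occurs twice. As $x_2$ determines $x_1$, an even number of words in $T$ have $x_1=0$. By the symmetric argument, $(x_1,x_3)$ also takes each of its six values exactly once, so exactly three words in $T$ have $x_1=0$. This is a contradiction.

\emph{(III) A critical subgraph.}
Among the spanning subgraphs that have a code of size at most $36$, choose one with the fewest edges. It exists by (I), and it is critical by its choice. By (II) it contains an edge leaving node $5$. No edge enters node $5$, so this subgraph is not USCS. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:group}}
Take a one-way cut of the underlying graph. A receiver that wants an entry of $x$ knows no entry of $y$. Observations (i) and (ii) concern one receiver at a time, so they still hold. The proofs of Theorems \ref{thm:split} and \ref{thm:add}(a) then show, without change, that all side information across the cut can be dropped in the three stated settings. As in the proof of Theorem \ref{thm:uscs}(a), every edge on no directed cycle crosses such a cut. This proves the first statement. The second follows from Theorem \ref{thm:uscs}(b), since a unicast problem is a groupcast problem. \hfill$\blacksquare$

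\appendices
\section{Five Vertices Are Necessary}\label{app:five}
\begin{proposition}
For any message alphabets, a graph on at most four vertices that is critical for the one-shot non-linear problem is USCS.
\end{proposition}
\begin{proof}
Write $\W_i=\{0,\dots,q_i-1\}$. Let $\mu(\G)$ be the maximum of $\prod_{i\in A}q_i$ over the sets $A$ that induce an acyclic subgraph. Every code has size at least $\mu(\G)$. This is the acyclic subgraph bound of \cite{BBJK}: once the messages outside $A$ are fixed, the public symbol determines those in $A$ one after another, starting from a sink.

A strongly connected graph on at most three vertices attains this bound. If every pair of vertices is joined in both directions, send $\sum_i w_i$ modulo $\max_i q_i$. Otherwise there are three vertices, and up to relabeling there are three cases.
\begin{itemize}
\item The bidirectional pairs are $\{1,2\}$ and $\{1,3\}$. Send $w_1+(w_2+q_2w_3)$ modulo $\max(q_1,q_2q_3)$.
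\item The only bidirectional pair is $\{1,2\}$. Send $w_1+w_2$ modulo $\max(q_1,q_2)$, together with $w_3$.
\item There is no bidirectional pair, so the graph is a directed triangle. Let $q_1$ be the smallest alphabet size. Send $w_1+w_2$ modulo $q_2$ and $w_1+w_3$ modulo $q_3$. Any one message then reveals $w_1$, and hence all three messages.
\end{itemize}
In each case the size equals $\prod_{i\in A}q_i$ for an acyclic set $A$.

Now let $\G$ be a non-USCS graph on at most four vertices. Its strongly connected components $\G_1,\dots,\G_k$ have at most three vertices each. Coding them separately gives size $\prod_j\mu(\G_j)$. This equals $\mu(\G)$, because every directed cycle lies within one component. The resulting code is optimal and uses no edge between components, so $\G$ is not critical.
\end{proof}

\end{document}
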